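# Neural Dueling Bandits in Polynomial Time: When a Preference Is Worth More Than a Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference feedback is usually regarded as a weaker substitute for numerical rewards. We show that for neural reward functions it can be computationally stronger. We study contextual bandits whose arms are random continuations of a shared prompt under a Markov language model. The reward of an arm is an unknown function of its tokens plus a possibly tiny multiple of a Gaussian side attribute, such as latency. From one Bradley–Terry–Luce comparison per round, our polynomial-time algorithm attains sub-linear regret for every one-hidden-layer reward network, of any width. The bound is polynomial in the sequence length and the norm of the network, and involves no tangent kernel, effective dimension or training oracle. For networks with integer first-layer weights and a fixed attribute weight, the regret is $\widetilde O(T^{2/3})$. If learning parity with noise is hard, this exponent is optimal among polynomial-time algorithms, and every polynomial-time algorithm that observes a noisy numerical reward instead has linear regret at all polynomial horizons. Without the side attribute, duels are intractable too, but a choice among three arms restores tractability.

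## 1 Introduction

In a contextual dueling bandit, a learner sees a context, selects two arms, and is told which one a user prefers (Saha, 2021; Bengs et al., 2022). A leading application is response selection for language models. There the context is a prompt, the arms are sampled responses, and the latent reward is far from linear. Verma et al. (2025) introduced *neural dueling bandits* for such problems. They fit a very wide network to the comparisons and bound the regret through its neural tangent kernel (NTK).

Their work leaves two basic questions. First, can an efficient algorithm exploit a network's ability to learn features? An NTK analysis treats the network as a fixed kernel, and fixed kernels cannot efficiently approximate all small networks (Daniely & Malach, 2020). Algorithms for general reward classes avoid kernels but assume an oracle for non-convex training. Second, how much is lost by observing preferences instead of rewards? Verma et al. attribute their larger bounds to the weaker feedback. Later work shows that the two kinds of feedback are *statistically* comparable (Kayal et al., 2025; Ben Yahmed et al., 2026).

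We answer both questions in a model of response selection. Prompts have varying lengths, and the arms are independent continuations from a Markov language model. An arm with tokens $x=(x_1,\dots,x_n)$ and side attribute $z$ has reward $g(x)+\beta z$. We give a polynomial-time algorithm that builds a recurrent network from ordinary duels. It has sub-linear regret whenever $g$ is a one-hidden-layer network (Corollary 1), and more generally whenever $g$ has low approximate rank across every prompt boundary (Theorems 2 and 3). Under the standard assumption that learning parity with noise (LPN) is hard, *no polynomial-time algorithm can do the same from noisy numerical rewards* (Theorem 4). For low-rank rewards, the regret achievable in polynomial time is as follows, omitting polynomial factors in the problem size.

| Feedback in each round | $\beta=0$ | $\beta\ge 1/\mathrm{poly}(n)$ |
|---|---|---|
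| One noisy reward | $\Omega(T)$ under LPN | $\Omega(T)$ under LPN |
| One duel | $\Omega(T)$ under LPN | $\widetilde O(T^{3/4})$; $\widetilde O(T^{2/3})$ for fixed $\beta$, optimal under LPN |
| One choice among three arms | $\widetilde O(T^{59/60})$ | not studied |

The reason is that a comparison depends on two responses to the same prompt, and depends on them non-linearly. One bit can therefore carry information about the *product* of their rewards. Such products are what the Goldreich–Levin algorithm obtains by querying a function, and here they arise without queries. The symmetry of a forced choice can cancel the product, which explains the hardness at $\beta=0$. A side attribute or a third arm breaks the symmetry. Our main observation is that the resulting statistic is a positive semidefinite kernel that dominates the product, so the higher-order terms of the link function cannot hide it.

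Section 4 treats choices among three arms, an instance of the multi-way setting that Verma et al. leave open, and draws a consequence for reinforcement learning from human feedback. All proofs are in the appendices.

## 2 Problem Setting

**Contextual bandits with shared prompts.** The base model $\nu$ is a known Markov chain on $[V]^n$, with a fixed start symbol $x_0$ and transition probabilities $\nu_j(x_j\mid x_{j-1})$. Chains of higher order are covered by enlarging the vocabulary. We write $m_j(v)=\mathbb P(x_j=v)$, and $\nu_{j,v}$ for the law of $x_{>j}$ given $x_j=v$. Sequences of probability zero are ignored.

Rounds are generated independently. In round $t$, the environment draws a length $J_t\in\{0,\dots,n-1\}$ and a prompt $p_t$ distributed as the first $J_t$ tokens of $\nu$. It then draws $K\ge2$ independent continuations $s_{t,1},\dots,s_{t,K}$ of that prompt. Arm $a$ consists of the sequence $x_{t,a}=p_ts_{t,a}$ and an independent attribute $z_{t,a}\sim N(0,1)$. The learner sees all $K$ arms. The reward of arm $a$ is
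$$f_{t,a}=g(x_{t,a})+\beta z_{t,a},$$
where $g$ and $\beta$ are unknown.

**Assumption 1.** We have $|g|\le1$ and $\beta\in[0,1]$. The lengths are identically distributed, and each $j\in\{0,\dots,n-1\}$ has probability at least $\rho>0$.

**Stochastic feedback models.** Let $\mu(l)=1/(1+\exp(-l))$. An arm may be selected more than once in a round.

- *Rating.* The learner selects one arm and observes its reward plus standard logistic noise. The sign of this observation is the binary feedback studied by Verma et al.
- *Duel.* The learner selects arms $a,a'$ and observes $y_t\sim\mathrm{Bernoulli}(\mu(f_{t,a}-f_{t,a'}))$. This is the Bradley–Terry–Luce (BTL) model.
- *Three-way choice.* The learner selects three arms and observes a winner, drawn with probability proportional to $\exp(f_{t,a})$.

**Reward functions.** A function has *rank at most $r$ at cut $j$* if it is a sum of $r$ products of a function of $x_{\le j}$ and a function of $x_{>j}$. Define
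$$\varepsilon_r=\max_{0\le j<n}\ \min\big\{\|g-g_j\|_{L_2(\nu)}:\ g_j\text{ has rank at most }r\text{ at cut }j\big\}.$$
Weighted automata with $r$ states and decision trees with $r$ leaves have $\varepsilon_r=0$.

Our main example is a one-hidden-layer network applied to arbitrary token embeddings, concatenated or linearly pooled. Any such network has the form
$$g(x)=\sum_{i=1}^{m}a_i\,\mathrm{act}\Big(b_i+\sum_{j=1}^nc_{ij}(x_j)\Big),\tag{1}$$
where $\mathrm{act}$ is 1-Lipschitz and $\mathrm{act}(0)=0$. Let $R_i$ be the largest absolute pre-activation of neuron $i$ on $[V]^n$, and let $B=\sum_i|a_i|R_i$.

**Proposition 1.** *The network (1) satisfies $\varepsilon_r^2\le CB^2/r$ for every $r\ge1$. If all $c_{ij}$ are integer-valued, then $\varepsilon_r=0$ for $r\ge\sum_i(2R_i+1)$.*

**Performance measure.** The instantaneous regret $\mathrm{reg}_t$ is $\max_af_{t,a}$ minus the average reward of the selected arms, and $\mathfrak R_T=\sum_{t\le T}\mathrm{reg}_t$. For duels this is the average regret of Verma et al., which also bounds the weak regret.

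We take $T\ge3$. The symbols $C,c$ denote positive absolute constants that may change from line to line, and $\widetilde O$ hides logarithmic factors. Variances of functions are taken under $\nu$. Running times count arithmetic operations, and as usual we ignore the rounding of real numbers to polynomially many bits.

## 3 Polynomial-Time Neural Dueling Bandits

### 3.1 Reward Function Estimation Using a Recurrent Network

In an *exploration round*, the learner selects arms 1 and 2, together with arm 3 under three-way feedback. We drop the index $t$ when discussing a single round. Our estimator uses the feedback through a statistic of the following kind.

**Definition 1.** Let $w$ be a real number computed from an exploration round, and put $k_p(s,s')=\mathbb E[w\mid p,\ s_1=s,\ s_2=s']$. We call $w$ a *$(\sigma,\Gamma,\delta)$-agreement statistic* if the following hold for every prompt $p$.

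- **(A1)** $\mathbb E[w^2\mid p,s_1,s_2]\le\sigma^2$.
- **(A2)** The kernel $k_p$ is symmetric and positive semidefinite.
- **(A3)** For every function $h$, with $s,s'$ independent continuations of $p$,
$$\big(\mathbb E[g(ps)h(s)]\big)^2\le\Gamma\,\mathbb E[h(s)k_p(s,s')h(s')]+\delta^2\,\mathbb E[h(s)^2].$$

**Learning the features.** The procedure **Sweep** takes a width $D$ and the values of $w$ from $N$ exploration rounds. It builds a linear recurrent network that reads a sequence from right to left. The state $\phi_{j,v}(x_{>j})$ has at most $D$ coordinates, which are orthonormal in $L_2(\nu_{j,v})$.

Start with $\phi_{n,v}=1$. For $j=n-1,\dots,0$ and each $v$ with $m_j(v)>0$, do the following.

1. *Extend.* Define a vector $\xi_{j,v}(x_{>j})$ with one block for each possible next token. The block of the actual token $x_{j+1}$ equals $\nu_{j+1}(x_{j+1}\mid v)^{-1/2}\phi_{j+1,x_{j+1}}(x_{>j+1})$, and all other blocks are zero. This gives at most $VD$ orthonormal functions.
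2. *Estimate.* Consider the $N_{j,v}$ rounds whose prompt has length $j$ and ends in $v$. For each, put $Z_t=w_t\,\xi_{j,v}(s_{t,1})\,\xi_{j,v}(s_{t,2})^\top$. Let $\widehat M_{j,v}$ be the symmetric part of the average of $Z_t\mathbf 1\{\|Z_t\|\le\sigma\sqrt{VDN_{j,v}}\}$, where $\|\cdot\|$ is the operator norm. Set $\widehat M_{j,v}=0$ if $N_{j,v}=0$.
3. *Compress.* Set $\phi_{j,v}=\mathbf W_{j,v}^\top\xi_{j,v}$, where the columns of $\mathbf W_{j,v}$ are orthonormal eigenvectors for the $D$ largest eigenvalues of $\widehat M_{j,v}$. Keep all eigenvectors if there are at most $D$.

The output is the feature map $\Phi=\phi_{0,x_0}$.

**Learning the last layer.** The procedure **Fit** takes $N$ fresh exploration rounds and uses those with an empty prompt. Write $\zeta=z_1-z_2$. Given a lower bound $\beta_0\le\beta$, it runs averaged projected stochastic gradient descent on the convex cross-entropy loss
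$$-\log\mu\Big((2y-1)\big[\theta^\top(\Phi(x_1)-\Phi(x_2))+b\zeta\big]\Big),\qquad\|\theta\|_2\le1,\quad b\in[\beta_0,1].\tag{2}$$
Call the result $(\hat\theta,\hat\beta)$. The reward estimate $\hat g$ is $\hat\theta^\top\Phi$ clipped to $[-5,5]$.

### 3.2 Neural Dueling Bandit Algorithm

It remains to extract an agreement statistic from one bit. The simplest choice is
$$w=(y-\tfrac12)\,\zeta/2.$$
Its mean is large when the two token sequences have similar rewards, because the attribute then has the most influence on the comparison.

To obtain the optimal rate, we recenter this statistic at a current estimate $u$ of $g/\beta$. With $\Delta=u(x_1)-u(x_2)$, set
$$w=u(x_1)u(x_2)+\Big(y-\frac12\Big)\frac{\zeta+\Delta}{2}\exp\Big(-\frac{\zeta\Delta}{2}-\frac{\Delta^2}{4}\Big).\tag{3}$$
For $u=0$ this is the simple statistic above.

> **NDB-Sweep.** Tuning parameters: number of epochs $I$, batch size $N$, width $D$, lower bound $\beta_0$.
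>
> 1. Set $u=0$ and $U=0$.
> 2. For each of $I$ epochs:
>    - Play $2N$ exploration rounds.
>    - Run Sweep on the first $N$, using (3) and $\sigma=\exp(2U^2)$.
>    - Run Fit on the other $N$. Set $u=\hat g/\hat\beta$ and $U=5/\beta_0$.
> 3. In every remaining round, select $\arg\max_a\,[u(x_{t,a})+z_{t,a}]$ as both arms.

Each epoch needs at most $nV$ eigendecompositions of size at most $VD$ and one pass of gradient descent. The total running time is $\mathrm{poly}(n,V,K,D,T)$.

### 3.3 Regret Analysis

Our first result says that any agreement statistic yields good features. It needs no spectral gap. Let $\mathcal M_{j,v}$ be the operator on $L_2(\nu_{j,v})$ with kernel $\mathbb E[k_p(s,s')\mid J=j,\ x_j=v]$, and define
$$\tau_D=\max_j\sum_vm_j(v)\,\lambda_{D+1}(\mathcal M_{j,v}).$$
Eigenvalues are listed in decreasing order and padded with zeros.

**Theorem 1 (Feature learning).** *Let $w$ be a $(\sigma,\Gamma,\delta)$-agreement statistic. Then $\tau_D\le\sigma/D$, and for every $r\ge1$ the output of Sweep satisfies*
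$$\mathbb E\min_\theta\|g-\theta^\top\Phi\|_{L_2(\nu)}^2\le n\varepsilon_r^2+nr\bigg[\delta^2+\Gamma\Big(\tau_D+C\sigma V\sqrt{\tfrac{D}{\rho N}}\log(2VD)\Big)\bigg].$$

We next give two regret bounds. The first allows the attribute to be very weak.

**Theorem 2 (One epoch).** *Suppose $\beta\ge\beta_0>0$. Run NDB-Sweep with $I=1$, $N=\lceil T^{3/4}\rceil$ and $D=\lceil N^{1/3}\rceil$. Then, simultaneously for all $r\ge1$,*
$$\mathbb E\,\mathfrak R_T=\widetilde O\Big(K\beta_0^{-4}\big(n\varepsilon_r^2\,T+nrV\rho^{-1/2}\,T^{3/4}\big)\Big).$$

Taking $r=\lceil T^{1/8}\rceil$ and applying Proposition 1 gives a bound for networks of arbitrary width.

**Corollary 1.** *For every network (1) with $|g|\le1$, the algorithm of Theorem 2 satisfies*
$$\mathbb E\,\mathfrak R_T=\widetilde O\big(K\beta_0^{-4}\,n\,(B^2+V\rho^{-1/2})\,T^{7/8}\big).$$
*The algorithm does not need to know the width, the norm or the activation.*

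When $\beta_0$ is a constant, recentering improves the exponent.

**Theorem 3 (Recentered epochs).** *Suppose $\beta\ge\beta_0>0$, and fix $r\ge1$. Run NDB-Sweep with $I=\lceil\log_2T\rceil$, $N=\lceil T^{2/3}\rceil$ and $D=r+\lceil C_0nr\log^3T\rceil$. Then*
$$\mathbb E\,\mathfrak R_T=\widetilde O\Big(K\big(n\varepsilon_r^2\,T+(nr)^{3/2}V\rho^{-1/2}\,T^{2/3}\big)\Big).$$
*Here $C_0$ and the hidden constant depend only on $\beta_0$.*

The hidden constant is $\exp(O(\beta_0^{-2}))$, so Theorem 2 is the relevant bound for small $\beta_0$.

We now turn to lower bounds. For $x\in\{\pm1\}^n$ and $S\subseteq[n]$, let $\chi_S(x)=\prod_{j\in S}x_j$.

**Assumption 2 (LPN; Blum et al., 1993).** Let $S\subseteq[n]$ be uniformly random. Consider independent samples $(x,b)$, where $x$ is uniform and $b$ is $\chi_S(x)$ flipped with probability $1/4$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these from samples in which $b$ is an independent uniform sign.

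A *parity instance* has $V=2$, uniform $\nu$, uniform prompt length, and $g=\eta\chi_S$ with $n\in S$ and $0<\eta\le1/8$. It has $\varepsilon_1=0$. It is also a ReLU network (1) with integer first-layer weights, width $O(n)$ and $B=O(n^2)$, obtained by interpolating $g$ as a function of $\sum_{j\in S}x_j$.

**Theorem 4 (Lower bounds).** *Suppose Assumption 2 holds, and fix $K\ge2$. There is a constant $c_K>0$ with the following property. Let $T=T(n)\to\infty$ be polynomially bounded and let $\beta=\beta(n)\in[0,1]$, both efficiently computable. For every polynomial-time learner and all large $n$, some parity instance has*

*(a) $\mathbb E\,\mathfrak R_T\ge c_KT$ under rating feedback;*

*(b) $\mathbb E\,\mathfrak R_T\ge c_KT$ under duel feedback, if $\beta=0$;*

*(c) $\mathbb E\,\mathfrak R_T\ge c_KT^{2/3}$ under duel feedback.*

*This holds even if the learner is told $\beta$ and $\eta$.*

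Consider parity instances with a fixed $\beta>0$. Duels give regret $\widetilde O(n^2T^{2/3})$ in polynomial time, whereas ratings give linear regret at every polynomial horizon. Part (c) also rules out any polynomial-time guarantee of the form $\mathrm{poly}(n)\,T^{\gamma}$ with $\gamma<2/3$.

These lower bounds are computational. Under either feedback, an exhaustive correlation test identifies $S$ from $O((n+\log T)/\eta^2)$ rounds.

### 3.4 Proof Sketch

**Upper bounds.** Integration by parts shows that the simple statistic has conditional mean $\beta\psi(g(x_1)-g(x_2))$, where $\psi$ is the logistic density convolved with a Gaussian. The Fourier transform of $\psi$ is positive, which gives (A2). A band-limited approximation of the identity function gives (A3).

The observed operator $\mathcal M_{j,v}$ need not have low rank, even when $g$ does. However, it is positive semidefinite with bounded trace, so it has few large eigenvalues. By (A3), the directions that Sweep discards carry little information about $g$. The losses at different cuts are orthogonal, so they add and do not compound. After recentering, $\tau_D$ shrinks with the current error, and each epoch halves that error until it reaches order $N^{-1/2}$.

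**Lower bounds.** A rating can be simulated from one LPN sample. So can any bit whose mean is a small additive function of the two selected parities, because the simulator can plant its sample in a randomly chosen one of the two arms. At $\beta=0$, a duel is exactly of this form. In general, its non-additive part has size $O(\eta^2\min\{1,\beta|\zeta|\})$. A learner must incur regret of order $\eta^{-4}$ to detect that part, and otherwise it loses order $\eta^2$ per round. The two costs balance at $T^{2/3}$.

## 4 Further Implications of the Algorithm and Theory

In this section $\beta=0$, so ordinary duels are intractable by Theorem 4(b). We use one epoch of NDB-Sweep with $D=\lceil N^{1/3}\rceil$ and a different statistic. We drop the attribute term from (2), and commit to the arm maximizing $\hat g$.

### 4.1 Multi-Way Preferences

Under three-way feedback, take $w=\mathbf 1\{\text{arm 3 wins}\}$. Its conditional mean is a Cauchy kernel in the exponentiated rewards of arms 1 and 2, and is therefore positive semidefinite. In Fit, rounds won by arm 3 receive zero loss, and the other rounds are treated as duels.

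**Theorem 5.** *Let $\beta=0$, $K\ge3$ and $N=\lceil T^{3/4}\rceil$. Under three-way feedback, this polynomial-time algorithm satisfies, for all $r\ge1$,*
$$\mathbb E\,\mathfrak R_T=\widetilde O\big(\sqrt{Kn}\,\varepsilon_rT+\sqrt{KnrV}\,\rho^{-1/4}\,T^{59/60}\big).$$

We have not optimized the exponent. By Proposition 1, the bound is sub-linear for every network (1). Saha (2021) showed that winner feedback from larger subsets does not improve the minimax rate for linear rewards. For neural rewards, Theorems 4(b) and 5 show that one additional arm can decide whether efficient learning is possible.

### 4.2 Reinforcement Learning from Human Feedback

A preference dataset can also be collected by showing each pair to two independent annotators. If their labels are $y$ and $y'$, take $w=\frac12\mathbf 1\{y\ne y'\}$ and use $y$ in Fit.

**Theorem 6.** *Let $\beta=0$ and $N=\lceil T^{6/7}\rceil$. With two independent BTL labels per duel, this polynomial-time algorithm satisfies, for all $r\ge1$,*
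$$\mathbb E\,\mathfrak R_T=\widetilde O\big(\sqrt{Kn}\,\varepsilon_rT+\sqrt{KnrV}\,\rho^{-1/4}\,T^{6/7}\big).$$

In this model, and under LPN, two labels per pair achieve what no polynomial number of singly labeled pairs can. The features are learned entirely from the annotators' disagreements.

## 5 Related Work

**Contextual Dueling Bandits.** Regret bounds are known for linear rewards (Saha, 2021; Bengs et al., 2022), kernels (Kayal et al., 2025), and networks in the NTK regime (Verma et al., 2025). Results for general classes rely on a regression oracle or on optimization over the class (Saha & Krishnamurthy, 2022; Ben Yahmed et al., 2026). Lee et al. (2026) study the statistical benefits of pairwise losses when several numerical rewards are observed per context. We are not aware of an earlier computational separation between duels and the standard protocol of one reward per context. Comparisons are known to reduce query complexity in active classification (Kane et al., 2017), by a different mechanism.

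**Learning Neural Rewards.** Xu et al. (2024) obtain $\sqrt T$ regret on the sphere for sums of separated, unit-norm ReLU neurons. Chen et al. (2021) learn arbitrary one-hidden-layer ReLU networks from exact queries at chosen inputs. Our learner can only select among random arms and sees one noisy bit per round. Proposition 1 uses the Fourier sampling argument of Barron (1993).

**Learning from Correlated Samples.** Products of function values on inputs that share a block of coordinates are the basis of Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Bshouty et al. (2005) showed that correlated random examples can replace queries for learning DNF. Sweep is a statistical version of the sequential singular value decomposition for tensor trains (Oseledets, 2011). It is closest to the tomography of matrix product states by Cramer et al. (2010) and its agnostic analysis by Bakshi et al. (2024). Using an independent continuous attribute to probe a choice model is the special-regressor idea of Lewbel (2000). Our contributions are the agreement statistics that let such a sweep run on preferences, the recentering that gives the optimal exponent, and the matching lower bounds.

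## 6 Conclusion

When arms share a prompt, preference feedback can make neural rewards learnable in polynomial time even though noisy numerical rewards do not. For low-rank rewards and a fixed attribute weight, we determined the optimal polynomial-time regret exponent to be $2/3$, assuming LPN is hard.

The upper bounds need a known Markov base model and prompts of every length. They therefore do not subsume the bounds of Verma et al. for arbitrary contexts. The network is trained layer by layer and not by end-to-end gradient descent, and we report no experiments. The optimal exponents for networks of unbounded width and for three-way feedback remain open, as does the extension to richer base models.

## A Theoretical Analysis for Reward Estimation

### A.1 Proof of Proposition 1

Neurons with $R_i=0$ vanish. For any other neuron, the function $l\mapsto\mathrm{act}(R_il)/R_i$ is 1-Lipschitz and bounded by 1 on $[-1,1]$. Reflect it at $\pm1$ to obtain a 4-periodic function with the same properties. Parseval's identity for the derivative and the Cauchy–Schwarz inequality show that its Fourier coefficients have absolute sum at most $C$. Hence
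$$g=\sum_\ell\gamma_\ell\cos L_\ell(x),\qquad\sum_\ell|\gamma_\ell|\le CB,$$
where each $L_\ell$ is a sum of functions of single tokens.

Each cosine has rank at most 2 at every cut. Sample $\lfloor r/2\rfloor$ terms independently with probabilities proportional to $|\gamma_\ell|$. The resulting unbiased estimate of $g$ has rank at most $r$ and expected squared error at most $(CB)^2/\lfloor r/2\rfloor$. For $r=1$, use $|g|\le B$.

Now suppose the $c_{ij}$ are integer-valued. Split the pre-activation of neuron $i$ as $L(x_{\le j})+L'(x_{>j})$. The function $L$ takes at most $2R_i+1$ values, and $\mathrm{act}(L+L')=\sum_l\mathbf 1\{L=l\}\,\mathrm{act}(l+L')$. Summing over neurons proves the second claim. ∎

### A.2 Estimating the Matrices

By the Markov property, given $J=j$ and $x_j=v$, the prompt and the continuations are independent, and each continuation has law $\nu_{j,v}$. Let $M_{j,v}$ be the matrix of the bilinear form of $\mathcal M_{j,v}$ on the orthonormal system $\xi_{j,v}$. Put $\mathrm{err}_{j,v}=\|\widehat M_{j,v}-M_{j,v}\|$.

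We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). Let $Z$ be a random $d\times d$ matrix with $\|Z\|\le L$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le\mathsf v$. Then the average $\bar Z$ of $N'$ independent copies satisfies
$$\mathbb E\|\bar Z-\mathbb EZ\|\le\sqrt{\frac{2\mathsf v\log(2d)}{N'}}+\frac{2L\log(2d)}{3N'}.$$
We also use the following bound for a binomial variable $X$ with parameters $(N,q)$:
$$\mathbb E\frac1{\max\{1,X\}}\le\mathbb E\frac2{1+X}\le\frac2{Nq}.\tag{4}$$

**Lemma 1.** *For every $j$, we have $\sum_vm_j(v)\,\mathbb E\,\mathrm{err}_{j,v}\le C\sigma V\sqrt{D/(\rho N)}\,\log(2VD)$.*

*Proof.* Condition on the length and last token of every prompt, and on all rounds whose prompts are longer than $j$. This fixes $\xi_{j,v}$ and $N'=N_{j,v}$. The matrices $Z_t$ remain i.i.d. with mean $M_{j,v}$.

Put $d=VD$. The vectors $\xi_{j,v}(s_1)$ and $\xi_{j,v}(s_2)$ are independent, with second-moment matrix equal to the identity. By (A1), for all unit vectors $a,a'$,
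$$\mathbb E\|Z\|^2\le\sigma^2d^2,\qquad\mathbb E(a^\top Za')^2\le\sigma^2,\qquad\|\mathbb EZZ^\top\|,\ \|\mathbb EZ^\top Z\|\le\sigma^2d.$$

Suppose $N'\ge1$, and let $L=\sigma\sqrt{dN'}$. The first bound gives $\mathbb P(\|Z\|>L)\le d/N'$. The second bound and Cauchy–Schwarz then show that truncation moves the mean by at most $\sigma\sqrt{d/N'}$ in operator norm. Truncation preserves the third bound. Taking the symmetric part does not increase the distance to the symmetric matrix $M_{j,v}$. Bernstein's inequality therefore bounds the conditional expectation of $\mathrm{err}_{j,v}$ by
$$C\sigma\sqrt{d/\max\{1,N'\}}\,\log(2d).$$
This bound also holds for $N'=0$, because $\|M_{j,v}\|\le\sigma$.

Finally, $N'$ is binomial with success probability at least $\rho\,m_j(v)$. Apply (4), Jensen's inequality, and $\sum_v\sqrt{m_j(v)}\le\sqrt V$. ∎

### A.3 Proof of Theorem 1

By (A2), the operator $\mathcal M_{j,v}$ is positive semidefinite. By (A1), its trace $\mathbb E\,k_p(s,s)$ is at most $\sigma$. Hence $\tau_D\le\sigma/D$.

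**The losses at different cuts are orthogonal.** Let $\mathcal S_j\subseteq L_2(\nu)$ consist of the functions $F$ such that, for every prompt $p$ of length $j$ ending in $v$, the section $s\mapsto F(ps)$ lies in the span of $\phi_{j,v}$. By the definition of $\xi_{j,v}$, a function lies in $\mathcal S_{j+1}$ exactly when each such section lies in the span of $\xi_{j,v}$. Therefore
$$\mathrm{span}\,\Phi=\mathcal S_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathcal S_n=L_2(\nu).$$

Let $P_j$ be the orthogonal projection onto $\mathcal S_j$. Let $Q_{j,v}$ be the projection of $L_2(\nu_{j,v})$ onto the orthogonal complement of $\mathrm{span}\,\phi_{j,v}$ within $\mathrm{span}\,\xi_{j,v}$. Define $(G_{j,v}h)(p)=\mathbb E_s[g(ps)h(s)]$, viewed as a map into $L_2$ of the prompt law given $x_j=v$. The operator $P_{j+1}-P_j$ applies $Q_{j,v}$ to each section, so
$$\|g-P_0g\|^2=\sum_{j<n}\|(P_{j+1}-P_j)g\|^2=\sum_{j<n}\sum_vm_j(v)\,\|G_{j,v}Q_{j,v}\|_{\mathrm{HS}}^2.\tag{5}$$

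**The loss at one cut is small.** Fix $(j,v)$ and drop these indices. A unit function in the range of $Q$ has the form $h=a^\top\xi$, where $a$ is a unit vector orthogonal to the top $D$ eigenvectors of $\widehat M$. Weyl's inequality and eigenvalue interlacing give
$$\langle h,\mathcal Mh\rangle=a^\top Ma\le\lambda_{D+1}(\widehat M)+\mathrm{err}\le\lambda_{D+1}(\mathcal M)+2\,\mathrm{err}.$$
Averaging (A3) over the prompt now yields
$$\|GQ\|^2\le\delta^2+\Gamma\big(\lambda_{D+1}(\mathcal M)+2\,\mathrm{err}\big).$$

Write $\mathrm{sv}_i$ for the $i$-th singular value. Since $\mathrm{sv}_i(GQ)\le\mathrm{sv}_i(G)$,
$$\|GQ\|_{\mathrm{HS}}^2\le r\|GQ\|^2+\sum_{i>r}\mathrm{sv}_i(G)^2.$$
The Eckart–Young theorem gives $\sum_vm_j(v)\sum_{i>r}\mathrm{sv}_i(G_{j,v})^2\le\varepsilon_r^2$. Substituting these bounds in (5) and applying Lemma 1 completes the proof. ∎

### A.4 The Last Layer

**Lemma 2.** *Fix $\Phi$ and let $\alpha=\min_\theta\|g-\theta^\top\Phi\|_{L_2(\nu)}$. Under duel feedback with $\beta\ge\beta_0$, the function $u=\hat g/\hat\beta$ satisfies $|u|\le5/\beta_0$ and*
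$$\mathbb E\,\mathrm{Var}(g-\beta u)\le C\beta_0^{-2}\Big(\alpha^2+\sqrt{D/(\rho N)}\Big).$$
*For the variants of Section 4, $\mathbb E\,\mathrm{Var}(g-\hat g)\le C\big(\alpha^2+\sqrt{D/(\rho N)}\big)$.*

*Proof.* When the prompt is empty, $x_1$ and $x_2$ are independent with law $\nu$. Let $l$ and $l'$ be the true and predicted logits of such a duel. Up to an additive constant, the population version of (2) is
$$\mathcal L(\theta,b)=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\mu(l))\,\|\,\mathrm{Ber}(\mu(l'))\big).$$
This divergence is at most $(l-l')^2/8$. The vector $\theta_*=\mathbb E[g\Phi]$ has norm at most 1, so $(\theta_*,\beta)$ is feasible and $\mathcal L(\theta_*,\beta)\le\alpha^2/4$.

On a convex set of diameter $R$, with stochastic gradients of second moment at most $H^2$, averaged projected gradient descent has expected excess risk at most $RH/\sqrt{N'}$ after $N'$ steps of size $R/(H\sqrt{N'})$ (Nemirovski et al., 2009). With no steps, the excess risk is at most $RH$. Here $R\le3$ and $H^2\le2D+2$. By (4),
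$$\mathbb E\,\mathcal L(\hat\theta,\hat\beta)\le\alpha^2/4+C\sqrt{D/(\rho N)}.\tag{6}$$

Put $F=g-\hat\theta^\top\Phi$, $A=F(x_1)-F(x_2)$ and $A'=(\beta-\hat\beta)\zeta$, so that $l-l'=A+A'$. On the event $|\zeta|\le1$, we have $|l|\le3$ and $|A'|\le1$. On this event, Pinsker's inequality bounds the divergence below by $c\min\{1,(A+A')^2\}$.

The variable $\zeta$ is symmetric and independent of $A$, and one of $|A\pm A'|$ equals $|A|+|A'|$. Averaging over the sign of $\zeta$ gives
$$\kappa+(\beta-\hat\beta)^2\le C\mathcal L(\hat\theta,\hat\beta),\qquad\text{where }\kappa=\mathbb E\min\{1,A^2\}.\tag{7}$$

We claim that $\mathrm{Var}(g-\hat g)\le100\kappa$. If $\kappa\ge1/2$, this follows from $|g-\hat g|\le6$. Otherwise, fixing a suitable value of $x_2$ gives a constant $F_0$ with $\mathbb E\min\{1,(F-F_0)^2\}\le\kappa$. Thus $|F-F_0|<1$ with probability greater than $1/2$. Also $|F|\le3$ with probability at least $3/4$, because $\mathbb E(\hat\theta^\top\Phi)^2\le1$. It follows that $|F_0|\le4$, so $g-F_0$ takes values in $[-5,5]$. Clipping therefore gives $|g-F_0-\hat g|\le\min\{10,|F-F_0|\}$, which proves the claim.

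The first statement now follows from (6), (7) and the identity
$$g-\beta u=(g-\hat g)+(\hat\beta-\beta)\,\hat g/\hat\beta.$$

For the variants of Section 4, repeat the proof with $A'=0$. Under three-way feedback, conditioning on arm 3 not winning gives a BTL duel between arms 1 and 2. Given the arms, this event has probability between $2/(2+\exp(2))$ and 1. The divergence is weighted by this probability, which changes only the constants. ∎

## B Theoretical Analysis for NDB-Sweep

### B.1 A Duel Gives an Agreement Statistic

Let $q$ be the $N(0,2)$ density of $\zeta$, and define $\psi(l)=\mathbb E\,\dot\mu(l+\beta\zeta)$. Its Fourier transform is
$$\widehat\psi(\omega)=\frac{\pi\omega}{\sinh(\pi\omega)}\exp(-\beta^2\omega^2).$$
For every $\beta\in[0,1]$, this is positive everywhere and at least $1/10$ on $[-1,1]$. In particular, $\psi(l-l')$ is a positive semidefinite kernel.

**Lemma 3.** *Let $A\ge1$ and $\delta\in(0,1)$. Let $(X,H)$ be a pair of random variables with $|X|\le A$ and $\mathbb EH^2<\infty$, and let $(X',H')$ be an independent copy. Then*
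$$(\mathbb E[XH])^2\le C\big(A+\log(1/\delta)\big)^3\,\mathbb E[H\,\psi(X-X')\,H']+\delta^2\,\mathbb EH^2.$$

*Proof.* For an integer $\ell\ge2$, let $\varrho$ be the even probability density proportional to
$$\Big(\frac{\sin(b/2\ell)}{b/2\ell}\Big)^{2\ell}.$$
Its Fourier transform is supported in $[-1,1]$. The displayed function is at least $1/2$ on $[-1,1]$, so its integral is at least 1. Hence $\varrho(b)\le(2\ell/|b|)^{2\ell}$.

Put $R=A+4\ell$, and let $\Lambda$ be the convolution of $l\mapsto l\,\mathbf 1\{|l|\le R\}$ with $\varrho$. Then $\widehat\Lambda$ is supported in $[-1,1]$ and $\|\Lambda\|_{L_2(\mathbb R)}^2\le R^3$. For $|l|\le A$,
$$|\Lambda(l)-l|\le\int_{|b|>4\ell}(A+|b|)\Big(\frac{2\ell}{|b|}\Big)^{2\ell}db\le C(A+\ell)\,4^{-\ell}.$$
Choose $\ell=O(1+\log(A/\delta))$ so that this is at most $\delta/2$.

Let $\Theta(\omega)=\mathbb E[H\exp(i\omega X)]$. Fourier inversion and Cauchy–Schwarz give
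$$(\mathbb E[\Lambda(X)H])^2\le\Big(\frac1{2\pi}\int_{-1}^1\frac{|\widehat\Lambda|^2}{\widehat\psi}\Big)\Big(\frac1{2\pi}\int_{\mathbb R}\widehat\psi\,|\Theta|^2\Big)\le10R^3\,\mathbb E[H\,\psi(X-X')\,H'].$$
Finally, $(\mathbb E[XH])^2\le2(\mathbb E[\Lambda(X)H])^2+2(\delta/2)^2\,\mathbb EH^2$. ∎

**Lemma 4.** *Let $\beta>0$, $|u|\le U$ and $e=g-\beta u$. For every $\delta\in(0,1)$, the statistic (3) is a $(\sigma,\Gamma,\delta)$-agreement statistic with*
$$\sigma=\exp(2U^2),\qquad\Gamma=C\beta^{-1}\big(1+U+\log(1/\delta)\big)^3.$$
*Moreover, for $D>r$,*
$$\tau_D\le\frac{3\big(\varepsilon_r^2+\mathrm{Var}(e)\big)}{\beta^2(D-r)}.\tag{8}$$

*Proof.* The second term of (3) equals $-(y-\frac12)\,q'(\zeta+\Delta)/q(\zeta)$. Given the two sequences, integration by parts shows that its mean is
$$\beta\int\dot\mu\big(g(x_1)-g(x_2)+\beta\zeta\big)\,q(\zeta+\Delta)\,d\zeta=\beta\,\psi\big(e(x_1)-e(x_2)\big).$$
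Therefore
$$k_p(s,s')=u(ps)\,u(ps')+\beta\,\psi\big(e(ps)-e(ps')\big),\tag{9}$$
which proves (A2).

Next, $q(\zeta+\Delta)^2/q(\zeta)=\exp(\Delta^2/2)\,q(\zeta+2\Delta)$. The second term of (3) thus has conditional second moment $(2+\Delta^2)\exp(\Delta^2/2)/16$. Since $|\Delta|\le2U$,
$$\mathbb E[w^2\mid p,s_1,s_2]\le2U^4+\big(\tfrac14+\tfrac{U^2}2\big)\exp(2U^2)\le\exp(4U^2),$$
which is (A1).

For (A3), write $(\mathbb E[gh])^2\le2\beta^2(\mathbb E[uh])^2+2(\mathbb E[eh])^2$. The first summand in (9) controls the first term. The second summand controls the second term, by Lemma 3 with $X=e(ps)$, $H=h(s)$, $A=1+U$ and accuracy $\delta/2$.

It remains to prove (8). Write $\psi(l-l')=\langle\mathsf k(l),\mathsf k(l')\rangle$ in a real Hilbert space. Since $\psi$ is even and $|\psi''|\le1$,
$$\|\mathsf k(l)-\mathsf k(l')\|^2=2\big(\psi(0)-\psi(l-l')\big)\le(l-l')^2.$$
The kernel (9) has the feature map $F=(u,\ \sqrt\beta\,\mathsf k(e))$. Hence $\mathcal M_{j,v}=\mathbf F^*\mathbf F$, where $(\mathbf Fh)(p)=\mathbb E_s[F(ps)h(s)]$.

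Let $g_j$ be a best rank-$r$ approximation of $g$ at cut $j$, let $\bar e=\mathbb E_\nu e$, and set
$$\widetilde F=\big((g_j-\bar e)/\beta,\ \sqrt\beta\,\mathsf k(\bar e)\big).$$
The corresponding operator $\widetilde{\mathbf F}$ depends on $h$ through only $r+1$ linear functionals: the mean of $h$, and its inner products with the $r$ suffix factors of $g_j$. By Eckart–Young,
$$(D-r)\,\lambda_{D+1}(\mathcal M_{j,v})\le\sum_{i>r+1}\lambda_i(\mathcal M_{j,v})\le\|\mathbf F-\widetilde{\mathbf F}\|_{\mathrm{HS}}^2.$$
The average of the right side over $v$ is $\mathbb E_\nu\|F-\widetilde F\|^2$. Since $u=(g-e)/\beta$, this is at most $2(\varepsilon_r^2+\mathrm{Var}(e))/\beta^2+\beta\,\mathrm{Var}(e)$, which gives (8). ∎

### B.2 Regret Analysis

An exploration round has expected regret at most $2+\sqrt{2\log K}$. For the remaining rounds, we use Gaussian smoothing of the maximum, as in Abernethy et al. (2014).

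**Lemma 5.** *If $\beta>0$, selecting $\arg\max_a[u(x_a)+z_a]$ has expected regret at most $K\,\mathrm{Var}(g-\beta u)/(2\beta)$.*

*Proof.* For $\mathbf m\in\mathbb R^K$, let $\Psi(\mathbf m)=\mathbb E\max_a(\mathbf m_a+\beta z_a)$. The gradient $\nabla\Psi(\mathbf m)$ is the law of the maximizing index. It also equals $\beta^{-1}\mathbb E[z\max_a(\mathbf m_a+\beta z_a)]$. The maximum is 1-Lipschitz in the Euclidean norm, and $\mathbb E|\langle z,\mathbf a\rangle|\le1$ for unit $\mathbf a$. Hence $\nabla\Psi$ is $\beta^{-1}$-Lipschitz.

Condition on the sequences, and put $\mathbf m_a=\beta u(x_a)$ and $\mathbf e_a=g(x_a)-\beta u(x_a)$. The expected regret is
$$\Psi(\mathbf m+\mathbf e)-\Psi(\mathbf m)-\langle\nabla\Psi(\mathbf m),\mathbf e\rangle.$$
This expression is unchanged when a constant is subtracted from every entry of $\mathbf e$. With $\bar e=\mathbb E_\nu[g-\beta u]$, it is therefore at most $\sum_a(\mathbf e_a-\bar e)^2/(2\beta)$. Each $x_a$ has marginal law $\nu$, which gives the claim. ∎

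Let $\mathcal E_i$ be the expectation of $\mathrm{Var}(g-\beta u)$ after epoch $i$, so that $\mathcal E_0\le1$. By Lemma 5,
$$\mathbb E\,\mathfrak R_T\le2IN\big(2+\sqrt{2\log K}\big)+\frac{KT}{2\beta_0}\,\mathcal E_I.\tag{10}$$
If the horizon ends during exploration, the first term alone bounds the regret.

**Proof of Theorem 2.** Apply Lemma 4 with $U=0$ and $\delta=1/T$. Then $\sigma=1$ and $\Gamma\le C\beta_0^{-1}\log^3T$. Theorem 1 with $\tau_D\le1/D$, followed by Lemma 2, gives
$$\mathcal E_1=\widetilde O\Big(\beta_0^{-3}\big(n\varepsilon_r^2+nrV\rho^{-1/2}N^{-1/3}\big)\Big).$$
Substitute this and $N=\lceil T^{3/4}\rceil$ in (10). ∎

**Proof of Theorem 3.** Condition on the function $u$ at the start of epoch $i$. Apply Lemma 4 with $U\le5/\beta_0$ and $\delta=1/T$, then Theorem 1 with (8), and then Lemma 2. Taking expectations gives
$$\mathcal E_i\le C_1\bigg[n\varepsilon_r^2+nr\log^3T\,\Big(\frac{\varepsilon_r^2+\mathcal E_{i-1}}{D-r}+V\sqrt{\tfrac D{\rho N}}\log(2VD)\Big)\bigg],$$
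where $C_1$ depends only on $\beta_0$. With $C_0=2C_1$, the coefficient of $\mathcal E_{i-1}$ is at most $1/2$. After $I=\lceil\log_2T\rceil$ epochs,
$$\mathcal E_I\le\frac1T+\widetilde O\big(n\varepsilon_r^2+(nr)^{3/2}V(\rho N)^{-1/2}\big).$$
Substitute this and $N=\lceil T^{2/3}\rceil$ in (10). ∎

## C Theoretical Analysis for the Lower Bounds

We prove Theorem 4. Take $\eta=1/8$ in parts (a) and (b). In part (c), take $\eta=c'T^{-1/6}$, where $c'\le1/8$ is a small constant chosen below. In every case $\eta^2T\to\infty$.

Let $S$ be uniform among the subsets of $[n]$ that contain $n$. Samples for this distribution of $S$ can be produced from LPN samples in dimension $n-1$: append a uniform sign to $x$ and multiply $b$ by it. This map sends uniformly labeled samples to uniformly labeled samples.

### C.1 Low Regret Forces Correlation with the Parity

Let $\bar\chi_t$ be the average of $\chi_S$ over the arms selected in round $t$. Put $\gamma_t=\max_af_{t,a}-\beta\max_az_{t,a}$. No selected attribute exceeds the largest one, so
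$$\mathrm{reg}_t\ge\gamma_t-\eta\bar\chi_t.\tag{11}$$
The variables $\gamma_t$ are i.i.d., are unaffected by the learner, and satisfy $|\gamma_t|\le\eta$.

Every continuation contains the last token. The $K$ parities in a round are therefore independent uniform signs, independent of the attributes. Let $a$ and $a'$ be the arms with the largest and second largest attributes. Then
$$\gamma_t\ge\eta\,\chi_S(x_{t,a})+\eta\,\mathbf 1\big\{\chi_S(x_{t,a})=-1,\ \chi_S(x_{t,a'})=1,\ z_{t,a}-z_{t,a'}\le\eta\big\}.$$
The top two attributes are within $\eta$ of each other whenever $z_{t,1}\in[0,1]$, $z_{t,2}\in[z_{t,1},z_{t,1}+\eta]$, and all others are negative. Hence $\mathbb E\gamma_t\ge c_0\eta^2$ for some $c_0\in(0,1]$ depending only on $K$.

Suppose, for a contradiction, that for infinitely many $n$,
$$\mathbb E\,\mathfrak R_T\le c_0\eta^2T/40,\tag{12}$$
where the expectation includes the choice of $S$. We construct a distinguisher for LPN.

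### C.2 Simulating the Interaction

Regard the learner as filling two slots with arms. Under rating feedback, both slots hold its single selected arm. To simulate a round, repeat the following trial until it succeeds.

1. Draw a fresh sample $(x,b)$. Independently draw uniform indices $a\in[K]$, $i\in\{1,2\}$ and $J\in\{0,\dots,n-1\}$.
2. Use $x_{\le J}$ as the prompt and $x$ as the sequence of arm $a$. Draw the other continuations and all attributes afresh.
3. Run the learner from its state at the start of the round, with fresh random bits. The trial succeeds if slot $i$ holds arm $a$.

The learner's view is independent of $(a,i)$. Whatever the view, the learner's random bits and $i$ may be, the trial succeeds with probability exactly $1/K$. Thus, in the successful trial, the view and the learner's selection have the correct law, and $i$ is uniform and independent of them.

Call the label of the successful trial $b_t$. For LPN samples, $b_t$ is the parity of the arm in slot $i$, flipped with probability $1/4$. For uniformly labeled samples, the $b_t$ are independent uniform signs.

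The expected total number of trials is $KT$. Aborting after $nKT$ trials makes the simulation polynomial-time and changes any probability by at most $1/n$. We now specify the feedback and analyze it for LPN samples.

**Ratings.** Let $z$ be the attribute of the selected arm. Let $P_{\pm1}$ be the densities of $\beta z\pm\eta$ plus logistic noise. Their ratio lies in $[\exp(-2\eta),\exp(2\eta)]\subset[1/3,3]$. Hence $Q_b=(3P_b-P_{-b})/2$ is a probability density, and it can be sampled by rejection from $P_b$. Return a draw from $Q_{b_t}$. Since $\frac34Q_\chi+\frac14Q_{-\chi}=P_\chi$, the simulation is exact.

**Duels.** Let $\chi_1,\chi_2$ be the parities in the two slots. Let $o$ be $\beta$ times the difference of the attributes in the two slots, and put $A=\mu(o+2\eta)-\mu(o-2\eta)$. Since $|\ddot\mu|\le\dot\mu$ and $\eta\le1/8$,
$$0\le A\le4\eta\exp(2\eta)\,\dot\mu(o)\le\dot\mu(o)\le\min\{\mu(o),1-\mu(o)\}.$$
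We may therefore return $y=1$ with probability $\mu(o)+(-1)^{i+1}b_tA$. Averaging over $i$ and $b_t$, the simulated and true probabilities of $y=1$ are
$$\tilde y=\mu(o)+\frac{\chi_1-\chi_2}4\,A,\qquad y^*=\mu\big(o+\eta(\chi_1-\chi_2)\big).$$
They agree when $\chi_1=\chi_2$. Otherwise,
$$y^*-\tilde y=d(o):=\frac{\mu(o+2\eta)+\mu(o-2\eta)}2-\mu(o).$$
Note that $d(0)=0$. The simulation is therefore exact when $\beta=0$, as required for part (b).

For part (c), Taylor's theorem gives $|d(o)|\le C\eta^2\dot\mu(o)$ and $|d'(o)|\le C\eta^2$. Together with $d(0)=0$, these imply
$$|d(o)|\le C\eta^2\min\{1,|o|\}\,\dot\mu(o).$$
Also $|\tilde y-\mu(o)|\le\dot\mu(o)/2$, so $\tilde y(1-\tilde y)\ge\dot\mu(o)/4$. Consequently,
$$\mathrm{KL}\big(\mathrm{Ber}(y^*)\,\|\,\mathrm{Ber}(\tilde y)\big)\le\frac{(y^*-\tilde y)^2}{\tilde y(1-\tilde y)}\le C\eta^4\min\{1,o^2\}.$$

The rewards of the two selected arms differ by at most $2\,\mathrm{reg}_t$. Hence $|o|\le2\,\mathrm{reg}_t+2\eta$, which gives $\min\{1,o^2\}\le4\,\mathrm{reg}_t+8\eta^2$. By the chain rule and (12), the divergence from the true to the simulated joint law of $S$ and the transcript is at most
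$$C\eta^4\big(\mathbb E\,\mathfrak R_T+\eta^2T\big)\le C\eta^6T=C(c')^6.$$
Choose $c'$ small enough that Pinsker's inequality bounds the total variation distance by $1/10$.

### C.3 The Distinguisher

Run the simulation, and accept if $\sum_tb_t\ge c_0\eta T/8$.

For uniformly labeled samples, Chebyshev's inequality bounds the acceptance probability by $64/(c_0^2\eta^2T)=o(1)$.

For LPN samples, consider three events in the simulation.

- $\mathfrak R_T\le c_0\eta^2T/4$. By (12) and Markov's inequality, this has probability at least $9/10$ in the true interaction. It therefore has probability at least $8/10$ in the simulation.
- $\sum_t\gamma_t\ge3c_0\eta^2T/4$. This has probability $1-o(1)$, since the sum has mean at least $c_0\eta^2T$ and variance at most $\eta^2T$.
- $\sum_t(b_t-\bar\chi_t/2)\ge-c_0\eta T/8$. This has probability $1-o(1)$, since the sum is a martingale with variance at most $T$.

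On the first two events, (11) gives $\sum_t\bar\chi_t\ge c_0\eta T/2$. On all three events, the distinguisher accepts. Its advantage is therefore at least $8/10-o(1)$ for infinitely many $n$, contradicting Assumption 2.

Hence (12) fails for all large $n$, and some $S$ has expected regret greater than $c_0\eta^2T/40$. Substituting the chosen values of $\eta$ proves (a), (b) and (c). ∎

## D Theoretical Analysis for Section 4

When $\beta=0$, selecting the maximizer of $\hat g$ has regret at most $2\max_a|F(x_a)-\mathbb E_\nu F|$, where $F=g-\hat g$. Therefore
$$\mathbb E\,\mathfrak R_T\le4N+2T\sqrt{K\,\mathbb E\,\mathrm{Var}(g-\hat g)}.\tag{13}$$
For a $(1,\Gamma,\delta)$-agreement statistic with $\Gamma\ge1$, and $D=\lceil N^{1/3}\rceil$, Theorem 1 and Lemma 2 give
$$\mathbb E\,\mathrm{Var}(g-\hat g)=\widetilde O\Big(n\varepsilon_r^2+nrV\rho^{-1/2}\big(\delta^2+\Gamma N^{-1/3}\big)\Big).\tag{14}$$

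**Proof of Theorem 5.** The statistic $w=\mathbf 1\{\text{arm 3 wins}\}$ satisfies (A1) with $\sigma=1$. Fix the prompt $p$ and the third continuation $s_3$. Put
$$\omega=\mu\big(g(ps)-g(ps_3)\big),\qquad\omega'=\mu\big(g(ps')-g(ps_3)\big).$$
Both lie within $0.381$ of $1/2$. The probability that arm 3 beats the continuations $s$ and $s'$ is
$$\frac{(1-\omega)(1-\omega')}{1-\omega\omega'}=\sum_{i\ge0}(1-\omega)\omega^i\cdot(1-\omega')(\omega')^i.\tag{15}$$
This kernel is positive semidefinite. Averaging over $s_3$ proves (A2).

For (A3), write $g(ps)=(1-\omega)H(\omega)$, where
$$H(\omega)=\frac{g(ps_3)+\log\omega-\log(1-\omega)}{1-\omega}.$$
The function $H$ is analytic on the complex disc $|\omega-1/2|<1/2$. It is bounded by an absolute constant on the concentric disc of radius $0.48$. Let $H_\ell(\omega)=\sum_{i\le\ell}\gamma_i\omega^i$ be its degree-$\ell$ Taylor polynomial at $1/2$, expanded in monomials. Cauchy's estimates give
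$$|H-H_\ell|\le C(0.8)^\ell\quad\text{for }|\omega-\tfrac12|\le0.381,\qquad\sum_i|\gamma_i|\le C(1.5/0.48)^\ell\le C\,10^{\ell/2}.$$
By Cauchy–Schwarz,
$$\big(\mathbb E_s[g(ps)h(s)]\big)^2\le C\,10^\ell\sum_{i\ge0}\big(\mathbb E_s[(1-\omega)\omega^ih(s)]\big)^2+C(0.64)^\ell\,\mathbb E_s[h(s)^2].$$
The sum on the right is the quadratic form of the kernel (15). Averaging over $s_3$ proves (A3), with $\Gamma=C\,10^\ell$ and $\delta^2=C(0.64)^\ell$, for every $\ell\ge0$.

Choose $\ell$ with $16^\ell\le N^{1/3}<16^{\ell+1}$. Since $10/16\le0.64\le16^{-0.15}$, we obtain
$$\delta^2+\Gamma N^{-1/3}\le CN^{-1/20}.$$
For $N=\lceil T^{3/4}\rceil$ we have $N^{-1/40}\le T^{-1/60}$. The theorem follows from (13) and (14). ∎

**Proof of Theorem 6.** The statistic $w=\frac12\mathbf 1\{y\ne y'\}$ is bounded by 1 and has conditional mean $\dot\mu(g(x_1)-g(x_2))$. The function $\dot\mu$ is the function $\psi$ of Appendix B.1 with $\beta=0$, so (A1) and (A2) hold. Lemma 3 with $X=g(ps)$ gives (A3) with $\delta=1/T$ and $\Gamma=C\log^3T$. Substituting $N=\lceil T^{6/7}\rceil$ in (13) and (14) completes the proof. ∎
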